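# A Short Proof of Consistency for the Trivariate Characteristic Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quadratic optimized trivariate information coefficient (QOTIC) scores dependence among three variables by maximizing normalized trivariate mutual information over grids with at most $B(n)$ cells. Its consistency theorem, due to Liu et al., assumes $B(n)\to\infty$ and $B(n)=O(n^{1-\varepsilon})$. The published argument uses four lemmas built around an auxiliary master grid. We replace it with two short lemmas and no auxiliary grid. For i.i.d. samples and exact maximization over grids, the contributions are as follows: (1) the theorem is proved in full, for every distribution on $\mathbb R^3$; (2) the same proof gives almost sure convergence whenever $B(n)\to\infty$ and $B(n)=o(n)$, and applies also to the bivariate maximal information coefficient (MIC); (3) an example shows that $o(n)$ cannot be relaxed in the trivariate theorem.

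**Keywords:** trivariate characteristic matrix; QOTIC; maximal information coefficient (MIC); consistency; conditional entropy; symmetrization

## 1. Introduction

Large datasets are often screened by giving each small group of variables a dependence score and keeping the groups that score highest. MIC [1] does this for pairs, and QOTIC [2] does it for triples. Both try many grids on the same sample and keep the best one. A consistency theorem is therefore needed to show that a high score reflects the distribution rather than the search. For QOTIC this is Theorem 1 of Liu et al. [2].

A proof faces two difficulties. There are infinitely many grids, and the best one depends on the data. Also, the number of cells grows with the sample size $n$, and entropy becomes less stable as the number of cells grows. The earlier proofs [2–4] approximate each grid by a sub-grid of a finer master grid, and then estimate both the sampling errors in the master cells and the cost of moving the cuts.

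In this paper, the two difficulties are treated separately. The second is removed by writing trivariate mutual information as four conditional entropies of the axis with the fewest bins. The first is removed by counting the ways in which a grid can split a finite set of points.

There are three contributions, all for i.i.d. samples and for the characteristic matrix defined by exact maximization. (1) We give a self-contained proof of Theorem 1 of [2], with no assumption on the distribution. (2) The proof needs only $B(n)\to\infty$ and $B(n)=o(n)$, gives almost sure convergence, and covers the bivariate case. (3) We show that the trivariate conclusion fails for a simple distribution whenever $B(n)$ is not $o(n)$.

Section 2 reviews earlier work. Section 3 contains the definitions, the theorem and its proof. Section 4 compares the proof with earlier ones, Section 5 treats larger grids, and Section 6 concludes.

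## 2. Related Works

Reshef et al. introduced MIC in [1]. In [3, Theorem 6] they stated the bivariate consistency theorem for $B(n)\to\infty$ and $B(n)=O(n^{1-\varepsilon})$, with an argument based on a master grid. Lazarsfeld and Johnson [4] found an error in its Chernoff estimate. They repaired the proof for $B(n)=O(n^\alpha)$ with $\alpha<1/2$ and left the remaining range open. The restriction $\alpha<1/2$ also appears in the later work [5]. Liu et al. [2] carried the statement and strategy of [3] over to three variables. We have not found a later proof that covers the full range.

The ideas used here come from two other lines of work. The first is the continuity of conditional entropy, with a modulus that does not depend on the conditioning alphabet. Such bounds are due to Alicki and Fannes [6] and Winter [7], and the sharp classical form is due to Alhejji and Smith [8]. Splitting off the common part of two distributions is the maximal coupling idea used for entropy by Zhang [9] and Sason [10]. Our Lemma 1 is a trivariate counterpart of the continuity bound in [3, Proposition 40].

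The second is the symmetrization method of Vapnik and Chervonenkis [11]. Lugosi and Nobel [12] applied it to families of partitions, and our Lemma 2 is their type of inequality, specialized to grids. Silva and Narayanan [13] used this approach to estimate mutual information from data-dependent partitions.

Neither technique is new. What we add is the observation that together they give the whole theorem, in its optimal range. Both lemmas are proved below, and no result from these references is assumed.

## 3. Proposed Proof

Throughout, $\log$ has base 2 and $h(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$, with $h(0)=h(1)=0$. The total variation distance between distributions $p,q$ on a finite set is

$$
d(p,q)=\max_S\,\bigl(p(S)-q(S)\bigr)=1-\sum_x\min\{p(x),q(x)\}.
$$

### 3.1. Trivariate Mutual Information

For finitely valued variables $(U,V,W)$ with joint distribution $p$, the trivariate mutual information is

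$$
I(p)=H(U)+H(V)+H(W)-H(U,V)-H(U,W)-H(V,W)+H(U,V,W).
$$

It is symmetric in the three variables. Grouping its terms gives

$$
I(p)=H(U)-H(U\mid V)-H(U\mid W)+H(U\mid V,W). \tag{1}
$$

### 3.2. Trivariate Characteristic Matrix

A grid $G$ of shape $(k,l,r)$, where $k,l,r\ge2$, cuts the three axes into $k$, $l$ and $r$ intervals, called bins. It has $klr$ cells. Bins may have zero mass, and a point on a cut belongs to the lower bin. For a probability measure $Q$ on $\mathbb R^3$, let $Q|_G$ be the induced distribution of the three bin labels.

**Definition 1.** *The trivariate characteristic matrix of $Q$ has entries*

$$
M(Q)_{k,l,r}=\sup_{G\text{ of shape }(k,l,r)}\frac{I(Q|_G)}{\log\min\{k,l,r\}}. \tag{2}
$$

Let $P$ be the law of $(X,Y,Z)$. Let $D=(\xi_1,\dots,\xi_n)$ be an i.i.d. sample from $P$, with empirical measure $P_n$. The population and sample matrices are $M(X,Y,Z)=M(P)$ and $M(D)=M(P_n)$.

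**Definition 2** ([2]). *For a positive integer $B(n)$,*

$$
\mathrm{QOTIC}(D)=\max_{klr\le B(n)}M(D)_{k,l,r}.
$$

### 3.3. Mathematical Analysis

Let $m^\infty$ be the space of bounded arrays $(A_{k,l,r})$ with the supremum norm $\|\cdot\|$. The map $r_i$ keeps the entries with $klr\le i$ and sets the others to zero.

**Theorem 1.** *Let $f:m^\infty\to\mathbb R$ be uniformly continuous, with $f\circ r_i\to f$ pointwise. Suppose that $B(n)\to\infty$ and $B(n)=o(n)$. Then, for every random vector $(X,Y,Z)$ in $\mathbb R^3$ and i.i.d. samples $D$ of size $n$ from its distribution,*

$$
(f\circ r_{B(n)})(M(D))\longrightarrow f(M(X,Y,Z))
$$

*almost surely, and hence in probability.*

This contains Theorem 1 of [2], because $O(n^{1-\varepsilon})$ implies $o(n)$. Lemma 1 shows that the normalized score is continuous in total variation, uniformly over shapes. Lemma 2 shows that the sample and the population are close in total variation on all admissible grids at once.

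**Lemma 1.** *Let $p,q$ be distributions on $\{1,\dots,k\}\times\{1,\dots,l\}\times\{1,\dots,r\}$. Put $m=\min\{k,l,r\}$ and $\delta=d(p,q)$. Then $|I(p)|\le\log m$, and*

$$
|I(p)-I(q)|\le4\bigl(\delta\log m+h(\delta)\bigr). \tag{3}
$$

**Proof.** By symmetry, assume that $U$ is the coordinate with $m$ values. By (1), $I(p)$ is the difference of $H(U)-H(U\mid V)$ and $H(U\mid W)-H(U\mid V,W)$. Both lie in $[0,H(U)]$, so $|I(p)|\le H(U)\le\log m$.

Each of the four terms in (1) has the form $F(p)=H(U\mid T)$, where $T$ is a possibly empty set of coordinates, and $0\le F\le\log m$. Since $\min\{p,q\}$ has mass $1-\delta$, there are distributions $\mu,p',q'$ with

$$
p=(1-\delta)\mu+\delta p',\qquad q=(1-\delta)\mu+\delta q'.
$$

Sample from $p$ by first tossing a coin $C$ that selects $\mu$ with probability $1-\delta$ and $p'$ with probability $\delta$. Then

$$
H(U\mid T,C)=(1-\delta)F(\mu)+\delta F(p'),\qquad 0\le F(p)-H(U\mid T,C)\le H(C)=h(\delta).
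$$

Consequently,

$$
0\le F(p)-(1-\delta)F(\mu)\le\delta\log m+h(\delta).
$$

The same holds for $q$, so $|F(p)-F(q)|\le\delta\log m+h(\delta)$. Summing over the four terms gives (3). □

In particular, $M(Q)\in m^\infty$ for every $Q$.

**Lemma 2.** *Let $8\le B\le n$, and let $\Delta_n$ be the supremum of $d(P_n|_G,P|_G)$ over all grids $G$ with at most $B$ cells. For every $t>0$,*

$$
\Pr(\Delta_n\ge t)\le N e^{-nt^2/2},\qquad\text{where } N=(12en/B)^B. \tag{4}
$$

**Proof.** Let $\mathcal A$ be the family of unions of cells of any one such grid, so that $\Delta_n=\sup_{A\in\mathcal A}(P_n(A)-P(A))$. Approximating cuts from above, we may use rational cuts only. Then $\mathcal A$ is countable and all suprema below are measurable.

First, *$\mathcal A$ picks out at most $N$ subsets of any list of $2n$ points.* Sort the points along each of the three axes. This gives fewer than $6n$ pairs of neighbors. A grid puts at most $k+l+r-3\le B$ of these pairs into different bins of the corresponding axis, and the set of separated pairs determines which points share a cell. The grids therefore induce at most

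$$
\sum_{j\le B}\binom{6n}{j}\le\Bigl(\frac{6n}{B}\Bigr)^B\Bigl(1+\frac{B}{6n}\Bigr)^{6n}\le\Bigl(\frac{6en}{B}\Bigr)^B
$$

partitions of the points. Each partition has at most $2^B$ unions of blocks, which proves the claim.

Now take an independent copy $\xi_1',\dots,\xi_n'$ of the sample and independent fair signs $\sigma_1,\dots,\sigma_n$. Put $a_i(A)=1_A(\xi_i)-1_A(\xi_i')\in\{-1,0,1\}$. Then

$$
\mathbb E\,e^{tn\Delta_n}
\le\mathbb E\sup_{A\in\mathcal A}e^{t\sum_i a_i(A)}
=\mathbb E\sup_{A\in\mathcal A}e^{t\sum_i\sigma_i a_i(A)}
\le N(\cosh t)^n\le Ne^{nt^2/2}.
$$

The first step is Jensen's inequality, since $n(P_n(A)-P(A))=\mathbb E[\sum_i a_i(A)\mid D]$. The second holds because exchanging $\xi_i$ and $\xi_i'$ preserves the joint law. For the third, fix the $2n$ points, bound the supremum by the sum over the at most $N$ distinct vectors $(a_i(A))_{i\le n}$, and average over the signs. The fourth uses $\cosh t\le e^{t^2/2}$. Markov's inequality at the level $e^{nt^2}$ gives (4). □

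**Proof of Theorem 1.** Write $B=B(n)$, so that $8\le B\le n$ for large $n$. Since $B/n\to0$,

$$
\frac{\ln N}{n}=\frac Bn\ln\frac{12en}{B}\longrightarrow0.
$$

The bound (4) is thus summable in $n$ for each $t>0$. By the Borel–Cantelli lemma, $\Delta_n\to0$ almost surely.

Divide (3) by $\log m\ge1$. Once $\Delta_n\le1/2$, the normalized sample and population scores of every grid with at most $B$ cells differ by at most $4(\Delta_n+h(\Delta_n))$, because $h$ increases on $[0,1/2]$. Taking suprema in (2) gives

$$
\|r_B(M(D))-r_B(M(P))\|\le4\bigl(\Delta_n+h(\Delta_n)\bigr)\longrightarrow0.
$$

Uniform continuity yields $f(r_B(M(D)))-f(r_B(M(P)))\to0$ almost surely. Finally, $f(r_B(M(P)))\to f(M(P))$ because $B\to\infty$. □

**Corollary 1.** *For i.i.d. samples, if $B(n)\to\infty$ and $B(n)=o(n)$, then $\mathrm{QOTIC}(D)\to\sup_{k,l,r}M(P)_{k,l,r}$ almost surely.*

**Proof.** Moving all cuts on one axis to $+\infty$ sends the entropy of that label, and hence $I$, to zero. So every characteristic matrix is nonnegative. Apply Theorem 1 to $f(A)=\|A\|$. □

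**Corollary 2.** *Theorem 1 holds, under the same conditions on $f$, $B(n)$ and the sample, for the bivariate characteristic matrix. This matrix is defined as in (2) with two axes and ordinary mutual information, and $r_i$ keeps the entries with $kl\le i$.*

**Proof.** Replace (1) by $I=H(U)-H(U\mid V)$. The proof of Lemma 1 then has two terms instead of four. In Lemma 2 there are fewer pairs of neighbors and $k+l-2\le B$ cuts, so (4) still holds. The rest is unchanged. □

Corollary 2 recovers the full claim of [3, Theorem 6], which was left open in [4].

## 4. Comparisons with Other Proofs

Table 1 lists what each argument requires.

**Table 1.** Arguments for the consistency of the characteristic matrix.

| | Reshef et al. [3]; Liu et al. [2] | Lazarsfeld and Johnson [4] | This paper |
|---|---|---|---|
| Variables | two; three | two | two or three |
| Growth of $B(n)\to\infty$ | $O(n^{1-\varepsilon})$ stated | $O(n^\alpha)$, $\alpha<1/2$ | $o(n)$ |
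| Master grid, with an estimate for moving cuts | needed | needed | none |
| Estimates for individual cells | relative errors | large and small cells separately | none |
| Separate union bound over shapes | needed | needed | none |
| Convergence stated | in probability | in probability | almost sure |

Without a master grid there is no auxiliary resolution to tune. Atoms and ties also need no separate treatment, since no equipartition has to exist.

The estimates for individual cells are also where the argument in [2] has gaps. Its inequality (19) omits a factor depending on the cell mass from the exponent, as in the step criticized in [4]. Its inequality (20) bounds the sum of the cube roots of $C$ cell masses by $C^{1/3}$, whereas equal masses give $C^{2/3}$. Theorem 1 shows that the theorem stated in [2] is nevertheless correct.

## 5. Exploring Larger Grids

The following example shows that the growth condition in Theorem 1 is optimal. It is not needed for the proof above.

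**Theorem 2.** *Let $X$ be uniform on $[0,1]$, and let $Y=Z$ be a fair $\{0,1\}$-valued variable independent of $X$. Then $M(X,Y,Z)=0$. If $\limsup B(n)/n>0$, then for i.i.d. samples $\mathrm{QOTIC}(D)$ does not converge to $0$ in probability.*

**Proof.** Under $P$, the label $U$ of $X$ is independent of the other two labels on every grid. All four entropies in (1) equal $H(U)$, so $M(P)=0$.

Choose $c\in(0,1)$ such that $k=\lceil cn\rceil$ satisfies $4k\le B(n)$ for infinitely many $n$. For large such $n$, take the following grid of shape $(k,2,2)$. Cut the $y$-axis and the $z$-axis at $1/2$. Cut the $x$-axis so that each of the $k-1$ smallest sample values is alone in its bin, which is possible almost surely.

Under $P_n$ we have $V=W$, so (1) reduces to $H(U)-H(U\mid V)=H(V)-H(V\mid U)$. Only the last $x$-bin contributes to $H(V\mid U)$, and it has mass $(n-k+1)/n$. Hence

$$
\mathrm{QOTIC}(D)\ge H(V)-1+\frac{k-1}{n}.
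$$

By the law of large numbers, the empirical entropy $H(V)$ tends to $1$. The right-hand side therefore tends to $c>0$ along the chosen values of $n$. □

## 6. Conclusions and Future Works

The consistency of the trivariate characteristic matrix follows from a continuity bound for conditional entropy and a count of the subsets picked out by grids. For $B(n)\to\infty$, Theorems 1 and 2 show that consistency holds for all distributions and all admissible $f$ exactly when $B(n)=o(n)$.

Like Theorem 1 of [2], these results concern the exact maximum over grids. Lemmas 1 and 2 also control the sampling error of any grid with at most $B(n)$ cells that a heuristic search selects. They do not show that the quadratic optimization algorithm of [2] finds a nearly optimal grid. That remains a question for future work.
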